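\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hess}{\operatorname{Hess}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\HH}{\mathsf H}
\newcommand{\KK}{\mathsf K}
\newcommand{\PP}{\mathsf P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\bn}{\mathbf n}
\newcommand{\bt}{\mathbf t}
\newcommand{\js}{\langle s\rangle}

\begin{document}
\title[A parity law for generalized hybrid MALA]
{A parity law for the generalized hybrid Langevin algorithm on ridged distributions}
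\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonreversible Langevin samplers, Metropolis-Hastings, lifting method,
ridged distributions, hypocoercivity, implicit midpoint rule}
\maketitle

\noindent{\small{\bf Abstract}.
Poncet's generalized hybrid MALA removes the bias of a nonreversible Langevin scheme
without making it reversible. In planar experiments it is much faster than MALA when the
target is concentrated near a submanifold. We analyse this phenomenon in every dimension.
For a target of width $\eps$ around a compact submanifold, MALA needs about $\eps^{-2}$
iterations. If the skew-symmetric matrix of the algorithm is occasionally redrawn, the
optimal number of iterations over the usual range of time steps is of order $\eps^{-1}$ in
odd codimension, and of order $\eps^{-3/2}$ for curved submanifolds of even codimension.
With a fixed generic matrix and even codimension, no power of $\eps$ is gained.
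Longer steps are possible on hypersurfaces, and on submanifolds that are Lagrangian for a
fixed matrix. There $O(\eps^{-1/2})$ iterations suffice, which is the fourth root of the
cost of MALA. The upper bounds are uniform over bounded observables and require no
convexity.}

\section{Introduction}

This article studies the cost of estimating expectations
\begin{equation}\label{eq:target}
 \pi(f)=\int_{\R^d}f(x)\pi(x)\,dx,\qquad \pi\propto e^{-U},\qquad U=V+\eps^{-2}W,
\end{equation}
where $W\geq0$ vanishes on a submanifold $M$ and $\eps$ is small. The mass of $\pi$ then
lies on a ridge of width $\eps$ around $M$. Such distributions are produced by stiff bonds
in molecular models, and by precise observations of a model that is not identifiable.

A local sampler must take steps that keep it on the ridge. Those of the Metropolis adjusted
Langevin algorithm (MALA) have length $\eps$ and no preferred direction, so it needs about
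$\eps^{-2}$ of them to cross $M$. Poncet \cite{Poncet} proposed to alternate MALA with a
Metropolized step of the Hamiltonian equation
\begin{equation}\label{eq:flow}
 dx=-J\nabla U(x)\,dt,
\end{equation}
where $J$ is skew-symmetric and changes sign at each rejection. With this generalized hybrid
MALA (GHMALA) he obtained variance reductions by factors of up to $500$ in dimension two.
He concluded that the method is suited to targets concentrated near a submanifold. We ask
whether this remains true in higher dimension, and how large the gain is. The answer depends
on the parity of the codimension.

\subsection{Nonreversible dynamics and ridged distributions}

In continuous time, adding the drift \eqref{eq:flow} to the overdamped Langevin equation can
only improve its spectral gap and its asymptotic variance \cite{HHS,RBS,DLP}. The best matrix
is known for Gaussian targets \cite{LNP}. Sharma and Zhang \cite{SZ} start from the stiff
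limit of this equation at a fixed drift strength, build a projected scheme on $M$, and show
that it does at least as well as its reversible version. Comparisons of this kind do not give
the order of the computational gain, because a stronger drift calls for a smaller time step.

In discrete time, unbiased versions were constructed by lifting in \cite{Poncet,MFCW}.
The benefit of tuning the drift to the stiffness is computed in \cite{ADW} for an unadjusted
scheme and a planar quadratic potential. For other samplers, Beskos, Roberts, Thiery and
Pillai \cite{BRTP} obtained diffusion limits of the random walk Metropolis algorithm on
ridges. Bierkens, Kamatani and Roberts \cite{BKR} found that, on Gaussian ridges, the bouncy
particle sampler has cost $\eps^{-1}$ and the Zig-Zag sampler generically has cost
$\eps^{-2}$. The order $\eps^{-1}$ is the square-root gain that one expects from lifting
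\cite{CLP}, and no method with steps of length $O(\eps)$ can improve on it. Longer steps are
available to methods that are given equations for $M$ \cite{AGT}, and are the purpose of the
reflections used in \cite{LS}. To our knowledge, the cost of a Metropolized nonreversible
overdamped Langevin algorithm on a curved ridge was not known.

\subsection{Outline}

In Section \ref{sec:algo} we state the algorithm, allowing $J$ to be redrawn from time to
time, and we give our results. The main ones are summarized below. The first three lines
refer to the best tuning in the usual range of time steps.
\begin{center}\medskip
\begin{tabular}{lll}
matrix & ridge & iterations\\ \hline
fixed, generic & even codimension & at least $\eps^{-2}$\\
redrawn & even codimension, curved & of order $\eps^{-3/2}$\\
redrawn & odd codimension & of order $\eps^{-1}$\\
redrawn, long steps & hypersurface & at most $\eps^{-1/2}$\\
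fixed, long steps & Lagrangian & at most $\eps^{-1/2}$
\end{tabular}\medskip
\end{center}
In Section \ref{sec:inv} we construct functions that the Hamiltonian step almost conserves.
They play the part of the momentum, which the algorithm does not have. In Section
\ref{sec:upper} we use them to prove the upper bounds. The argument adapts the splitting into
slow and fast parts of \cite{DMS}, the divergence equation of \cite{CLW}, and the singular
value approach to time averages of \cite{Chatterjee} (see also \cite{EL}). Section
\ref{sec:lower} contains the lower bounds. Section \ref{sec:ex} gives examples and is followed
by a conclusion.

\section{Generalized hybrid MALA with a random matrix}\label{sec:algo}

Let $\nu$ be a probability measure on the skew-symmetric matrices of operator norm at most
one, invariant under $J\mapsto-J$. Given $\tau\geq0$, set $\Phi_J(x)=2z-x$, where $z$ is the
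limit, if it exists, of
\begin{equation}\label{eq:picard}
 z_0=x,\qquad z_{j+1}=x-\frac\tau2J\nabla U(z_j).
\end{equation}
Thus $y=\Phi_J(x)$ solves the midpoint equation $y=x-\tau J\nabla U(\frac{x+y}2)$. We call
$(x,J)$ \emph{admissible} if $\Phi_{-J}(\Phi_J(x))$ exists and equals $x$. This check is
borrowed from \cite{ZHG}. If $L$ is the Lipschitz constant of $\nabla U$ and $\tau L\leq1$,
then \eqref{eq:picard} is a global contraction and every pair is admissible.

\begin{algo}\label{algo}
Let $h>0$, $\tau\geq0$ and $r\in[0,1]$. One iteration updates $(x,J)$ as follows.
\begin{enumerate}
\item If $(x,J)$ is admissible, replace $x$ by $\Phi_J(x)$ with probability
$1\wedge e^{U(x)-U(\Phi_J(x))}$. If the pair is not admissible or the move is refused,
replace $J$ by $-J$.
\item Update $x$ by MALA, with proposal $q(x,\cdot)=\mathcal N(x-h\nabla U(x),2hI)$.
\item With probability $r$, redraw $J$ from $\nu$.
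\end{enumerate}
\end{algo}

We consider two choices. In the \emph{fixed} case, $\nu=\frac12(\delta_{J_0}+\delta_{-J_0})$
and $r=0$. This is the algorithm of \cite{Poncet}, with the strength of the drift absorbed in
$\tau$. In the \emph{uniform} case, $\nu$ is the normalized Lebesgue measure on the unit ball,
a choice that uses no information on $M$.

\begin{lem}\label{lem:inv}
Each step of Algorithm \ref{algo} preserves $\mu=\pi\otimes\nu$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:inv}]
Let $a_\pm(z)=z\pm\frac\tau2J\nabla U(z)$. An admissible point and its image are $a_+(z)$ and
$a_-(z)$, and each of them determines $z$. So both maps are injective on the Borel set of such
midpoints. Their Jacobians agree, since $\det(I+JS)=\det(I-JS)$ for symmetric $S$
\cite[Lemma 2.3]{Poncet}. By the area formula, $\Phi_J$ preserves Lebesgue measure on the
admissible set. Step (1) is therefore the Metropolis kernel of the measure-preserving
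involution $(x,J)\mapsto(\Phi_J(x),-J)$, followed by $J\mapsto-J$. Steps (2) and (3) are
reversible.
\end{proof}

We denote by $\HH$ the Markov operator of step (1) on $L^2(\mu)$, and by $\KK$ the
self-adjoint operator of steps (2) and (3) together. One iteration is $\PP=\HH\KK$. For the
chain $(x_i,J_i)$ started from $\mu$, let
\[
 \err_n=\sup_{|f|\leq1}\E\Big|\frac1n\sum_{i=0}^{n-1}f(x_i)-\pi(f)\Big|^2 .
\]
Applying MALA first, as in \cite{Poncet}, gives the same $\err_n$, because the adjoint of
$\KK\HH$ is conjugate to $\HH\KK$ under $J\mapsto-J$.

\subsection{Choice of the matrix and of the time steps}

The following assumption is in force throughout.

\begin{assumption}\label{as:ridge}
The set $M=W^{-1}(0)$ is a smooth, compact and connected submanifold without boundary, of
dimension $m\geq1$ and codimension $k\geq1$. The functions $V$ and $W\geq0$ are smooth with
bounded second derivatives, $e^{-V-W}$ is integrable, and $W$ is bounded away from zero
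outside each neighbourhood of $M$. For $p\in M$, the matrix $S_p=\hess W(p)$ is positive
definite on the normal space.
\end{assumption}

The next one is needed only for the upper bound in even codimension. It holds, for instance,
if $m\geq2$ and $M$ is contained in a sphere.

\begin{assumption}\label{as:curved}
At each point of $M$, the shape operator of some normal vector has rank at least two.
\end{assumption}

Let $T_p$ and $N_p$ be the tangent and normal spaces, with orthogonal projections $\Pi_T$ and
$\Pi_N$. The \emph{normal block} of $J$ at $p$ is the skew-symmetric map
$J_N=\Pi_NJ|_{N_p}$.

We say that the cost is \emph{at most} $\mathcal T$ if $\err_n\leq C(\mathcal T/n+\eps)$ for
all $n\geq1$. It is \emph{at least} $\mathcal T$ if $\err_n\geq c$ for all
$n\leq c\mathcal T$. Both statements are for all small $\eps$, with $C,c>0$ independent of
$\eps$. We count iterations and treat the limit in \eqref{eq:picard} as exactly computed. The
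upper bounds rely only on steps for which \eqref{eq:picard} contracts at a rate independent
of $\eps$.

The \emph{standard range} is $hL\leq1$ and $\tau L\leq1$, where $L$ is of order $\eps^{-2}$.
Our lower bounds are uniform over this range and over $r$. The upper bounds use
\begin{equation}\label{eq:tuning}
 h=\gamma\eps^2,\qquad \tau=a\gamma\eps,\qquad r=\gamma\ \text{ in the uniform case},
\end{equation}
where $a>0$ is a small enough constant. The \emph{short tuning} is $\gamma=\eps$ and lies in
the standard range. The \emph{long tuning} is $\gamma=\sqrt\eps$ and does not. We first
record the cost of MALA, which is the case $\tau=0$.

\begin{prop}\label{prop:mala}
The cost of MALA is at least $\eps^{-2}$ if $hL\leq1$. It is at most
$\eps^{-2}\log^2(1/\eps)$ if $h=\eps^2/\log^2(1/\eps)$.
\end{prop}

\begin{thm}[Parity law]\label{thm:parity}
Consider the uniform case.
\begin{enumerate}
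\item If $k$ is odd, the cost is at least $\eps^{-1}$ in the standard range, and at most
$\eps^{-1}$ with the short tuning.
\item If $k$ is even, the cost is at least $\eps^{-3/2}$ in the standard range. Under
Assumption \ref{as:curved}, it is at most $\eps^{-3/2}$ with the short tuning.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:fixed}
Consider the fixed case.
\begin{enumerate}
\item If the normal block of $J_0$ is invertible at some point of $M$, the cost is at least
$\eps^{-2}$ in the standard range. For even $k$, this applies to almost every $J_0$.
\item If $J_0$ is invertible and $T_p\subset J_0N_p$ for all $p$, the cost is at least
$\eps^{-1}$ in the standard range, and at most $\eps^{-1}$ with the short tuning.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:long}
Consider either the uniform case with $k=1$, or the fixed case with $J_0$ invertible and
$T_p=J_0N_p$ for all $p$. With the long tuning, the cost is at most $\eps^{-1/2}$.
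\end{thm}

The conditions $T_p\subset J_0N_p$ and $T_p=J_0N_p$ say that $M$ is isotropic, respectively
Lagrangian, for the symplectic form defined by $J_0^{-1}$. Theorem \ref{thm:long} does not
contradict the square-root limit of \cite{CLP}, since its Hamiltonian moves have length
$\sqrt\eps$ and are much longer than those of MALA.

Here is a heuristic explanation. Near $M$ the gradient of $U$ is almost normal. Under
\eqref{eq:flow} it rotates quickly, at a speed governed by $J_N$, and the velocity along $M$
averages out unless $J_N$ has a kernel. For odd $k$ there is always a kernel. For even $k$
there is one only where the Pfaffian of $J_N$ vanishes. Trajectories within distance
$\sqrt\eps$ of that set are guided along it, like the snake orbits of a charged particle along
the zero line of a magnetic field \cite{Muller,Montgomery}. They carry a fraction $\sqrt\eps$
of the mass, which accounts for the exponent $3/2$. Finally, if $J_N=0$ there is no fast
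rotation, and the time step can be increased.

\subsection{The reversible step}

We write $A\lesssim B$ for $A\leq CB$, and $O(\eps^\infty)$ for a quantity smaller than every
power of $\eps$. The norm $\norm\cdot$ is that of $L^2(\mu)$, or that of $L^2(M)$ for
functions on $M$. The norm $\norm\cdot_E$ is restricted to $x\in E$.

Near $M$ we write $x=p+\eps s$, where $p=p(x)$ is the closest point of $M$ and $s\in N_p$.
Let $\js=1+|s|$, $\Lambda=\log(1/\eps)$, $\Omega_R=\{|s|\leq R\}$ and $\Omega=\Omega_\Lambda$.
For $|s|\lesssim\Lambda$,
\begin{equation}\label{eq:tube}
\begin{gathered}
 U=V(p)+\tfrac12s\cdot S_ps+O(\eps\js^3),\qquad \eps\nabla U=S_ps+O(\eps\js^2),\\
 dx=\eps^k(1+O(\eps\js))\,ds\,dp .
\end{gathered}
\end{equation}
By Assumption \ref{as:ridge}, $\pi(\Omega^c)=O(\eps^\infty)$, and on $\Omega$ the measure
$\pi$ is comparable to $e^{-s\cdot S_ps/2}ds\,dp$. For fixed $R$, the measure $\mu$ is
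comparable on $\Omega_R$ to
\[
 d\omega=\eps^{-k}dx\,\nu(dJ).
\]
Let $\cD(u)=\langle u,(I-\KK)u\rangle$. Let $\KK_0$ be the MALA operator, so that its
Dirichlet form is
\[
 \cD_0(f)=\frac12\iint\Gamma(x,y)(f(y)-f(x))^2dx\,dy,\qquad
 \Gamma(x,y)=\pi(x)q(x,y)\wedge\pi(y)q(y,x).
\]
For functions of $(x,J)$ we average $\cD_0$ over $J$. With $\bar u=\int u\,d\nu$,
\begin{equation}\label{eq:split}
 \cD(u)=\cD_0(\bar u)+(1-r)\cD_0(u-\bar u)+r\norm{u-\bar u}^2\leq\cD_0(u)+r\norm u^2 .
\end{equation}
Suppose that $hL\leq1$ and $h|\nabla U(x)|^2\leq A$. Then $\sqrt h|\nabla U|\leq\sqrt A+1$ on
the ball $B(x,\sqrt h)$, and therefore
\begin{equation}\label{eq:minor}
 \Gamma(y,y')\geq c_A\,h^{-d/2}\pi(x)\qquad\text{for }y,y'\in B(x,\sqrt h).
\end{equation}

\begin{lem}\label{lem:spec}
If $hL\leq1$, then $I+\KK\geq cI$, where $c>0$ depends only on $d$. In particular
$\cD(u)\lesssim\norm u^2-\norm{\KK u}^2$.
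\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:spec}]
The operator $\KK$ acts as $\KK_0$ on $\bar u$ and as $(1-r)\KK_0$ on $u-\bar u$, so it is
enough to bound from below
\[
 \mathcal Q(f)=\langle f,(I+\KK_0)f\rangle\geq\frac12\iint\Gamma(x,y)(f(x)+f(y))^2dx\,dy.
\]
Let $E_A=\{h|\nabla U|^2\leq A\}$. Square the identity
\[
 2f(x)=(f(x)+f(y))+(f(x)+f(y'))-(f(y)+f(y'))
\]
and average over $y,y'\in B(x,\sqrt h)$. With \eqref{eq:minor}, this gives
$\norm f_{E_A}^2\leq C_A\mathcal Q(f)$.

Next, bounding the minimum in $\Gamma$ by the geometric mean gives
\[
 \mathcal Q(f)\geq\int f^2(1-g)\,d\pi,\qquad g(x)=\int\sqrt{q(x,y)q(y,x)}\,dy .
\]
Put $b=y-x+h\nabla U(x)$ and $b'=x-y+h\nabla U(y)$. Since $hL\leq1$, we have
$|y-x|\leq|b-b'|$. Hence $h^2|\nabla U(x)|^2\leq(2|b|+|b'|)^2\leq5(|b|^2+|b'|^2)$, and
\[
 g(x)=(4\pi h)^{-d/2}\int e^{-(|b|^2+|b'|^2)/(8h)}dy\leq2^de^{-h|\nabla U(x)|^2/80}.
\]
Choose $A$ such that $g\leq\frac12$ outside $E_A$. Then
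$\frac12\norm f^2\leq(1+2^dC_A)\mathcal Q(f)$.
\end{proof}

The second lemma says that MALA equilibrates the normal directions.

\begin{lem}\label{lem:micro}
Let $h=\gamma\eps^2$ with $\gamma\leq\Lambda^{-2}$. For each bounded $f$ on $\R^d$ there is
$\psi\in H^1(M)$ with $|\psi|\leq\sup|f|$ and
\[
 \norm{f-\psi\circ p}_\Omega^2+\eps^2\norm{\nabla\psi}^2\lesssim\gamma^{-1}\cD_0(f).
\]
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:micro}]
Let $f_1$ be a mollification of $f$ at scale $\sqrt h$. The quantity
$|f-f_1|^2+h|\nabla f_1|^2$ at $x$ is bounded by a constant times the average of
$(f(y)-f(x))^2$ over $B(x,\sqrt h)$. On $\Omega$ we have $h|\nabla U|^2\lesssim1$, so
\eqref{eq:minor} gives
\[
 \norm{f-f_1}_\Omega^2+h\norm{\nabla f_1}_\Omega^2\lesssim\cD_0(f).
\]
Let $\psi(p)$ be the average of $f_1(p+\eps s)$ over $|s|\leq1$. Differentiating in a local
orthonormal normal frame gives $\norm{\nabla\psi}\lesssim\norm{\nabla f_1}_\Omega$.
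A Gaussian measure conditioned on a ball has Poincar\'e constant at most its largest variance
\cite{BL}, and the unit ball has mass bounded below. Applying this in each fibre gives
$\norm{f_1-\psi\circ p}_\Omega\lesssim\eps\norm{\nabla f_1}_\Omega$.
\end{proof}

\section{Approximate invariants of the Hamiltonian step}\label{sec:inv}

\subsection{Construction of the invariants}

Let $\zeta$ be a smooth function on $M$ and $\kappa$ a smooth normal field. We say that
$(\zeta,\kappa)$ is \emph{adapted} to $J$ if the field $X=J(\nabla\zeta+\kappa)$ is tangent
to $M$. The pair is then also adapted to $-J$. We associate with it
\[
 Q(x)=\zeta(p)/\eps+\kappa(p)\cdot s .
\]
The function $\eps Q=\zeta(p)+\kappa(p)\cdot(x-p)$ does not depend on $\eps$, and
$J\nabla(\eps Q)=X$ on $M$. It is a first class function in the sense of Dirac \cite{Dirac}.

In each of three cases we choose finitely many adapted pairs $(\zeta,\kappa_j)$, a
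nondecreasing function $\chi$ and a number $\beta$. Below, $(e_j)$ is the canonical basis of
$\R^d$.
\begin{itemize}
\item[(F)] \emph{Fixed invertible matrix with $T_p\subset J_0N_p$.} Take $\zeta=0$,
$\kappa_j=J^{-1}\Pi_Te_j$, $\chi(t)=t$ and $\beta=1$.
\item[(O)] \emph{Uniform case, $k$ odd.} Take $\zeta=0$,
$\kappa_j=\operatorname{adj}(J_N)\Pi_Ne_j$, $\chi(t)=t$ and $\beta=1$. These pairs are adapted
because $J_N\operatorname{adj}(J_N)=(\det J_N)I=0$.
\item[(E)] \emph{Uniform case, $k$ even, Assumption \ref{as:curved}.} Let $\Pf$ be the
Pfaffian of $J_N$ in a local orthonormal frame. Take the single pair
\[
 \zeta=\tfrac12\Pf^2,\qquad \kappa=-(\Pf\cdot J_N^{-1})\,\Pi_NJ\nabla\Pf,
\]
with $\chi(t)=-(1-t)_+^4$ and $\beta=\sqrt\eps$. The matrix $\Pf\cdot J_N^{-1}$ is a
polynomial in $J_N$, and the sign of $\Pf$ cancels. So the pair is smooth and globally
defined. It is adapted because $J_N\kappa=-\Pi_NJ\nabla\zeta$.
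\end{itemize}
In all cases the derivatives in $p$ are bounded uniformly in $J$.

\begin{lem}\label{lem:pf}
In the uniform case with $k$ even, $\nu(|\Pf|\leq t)\lesssim t$ for all $p\in M$ and $t>0$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:pf}]
The measure $\nu$ is bounded by a multiple of the standard Gaussian law on skew-symmetric
matrices. Under that law $J_N$ is also standard Gaussian. Rotate its last $k-1$ coordinates so
that its first row has a single nonzero entry. By induction, $|\Pf|$ has the law of
$\xi_1\xi_3\cdots\xi_{k-1}$, where the $\xi_i$ are independent norms of standard Gaussian
vectors of dimension $i$. Now $\xi_1$ has a bounded density, and $\E\xi_i^{-1}<\infty$ for
$i\geq3$.
\end{proof}

Let $\cA_R=\{(x,J):x\in\Omega_R,\ \zeta\leq R\eps\}$. In the three cases, for fixed $R$,
\begin{equation}\label{eq:mass}
 \int_{\cA_R}g(p(x))^2\,d\omega\lesssim\beta\norm g^2\qquad\text{for }g\in L^2(M).
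\end{equation}
Fix a smooth $Z:\R\to[0,1]$ that equals $1$ below $\max_MV+1$ and $0$ above $\max_MV+2$.
The transport along $M$ will be described by the symmetric tensor
\[
 \Sigma(p)=\frac1\beta\sum_j\int\!\!\int_{N_p}Z\big(V(p)+\tfrac12s\cdot S_ps\big)\,
 \chi'(\zeta/\eps+\kappa_j\cdot s)\,X_j\otimes X_j\,ds\,\nu(dJ).
\]

\begin{lem}\label{lem:sigma}
Uniformly for small $\eps$, the tensor $\Sigma$ is bounded in $C^2$ and $\Sigma(p)\geq cI$ on
$T_p$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:sigma}]
In case (F) we have $\sum_jX_j\otimes X_j=\Pi_T$, and both claims are clear. In the other
cases, express $s$ and $J$ in a local orthonormal frame adapted to $T_p\oplus N_p$. This
preserves $ds$ and $\nu$, and makes $\zeta$ independent of $p$. The integrand and its first
two derivatives in $p$ are then bounded, and they vanish unless $|s|\lesssim1$ and
$\zeta\lesssim\eps$. The $C^2$ bound follows, using Lemma \ref{lem:pf} in case (E).

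By compactness, it remains to bound $\bt\cdot\Sigma(p)\bt$ from below near a given $p$ and a
given unit vector $\bt\in T_p$. The fields $X_j$ are homogeneous in $J$, so the matrices chosen
below can be rescaled to have norm less than one.

In case (O), choose $J$ such that $\ker J_N$ is spanned by a unit vector $\bn$ and
$J\bn=\bt$. Then $\operatorname{adj}(J_N)$ is a nonzero multiple of $\bn\otimes\bn$. So
$\sum_j(X_j\cdot\bt)^2>0$, and continuity concludes.

In case (E), choose the normal frame so that the shape operator $A_1$ of $\bn_1$ has rank at
least two at $p$. Let $A_2$ be that of $\bn_2$. Take $J_N=0\oplus B$ at $p$, with kernel
spanned by $\bn_1,\bn_2$ and $\Pf B=1$. The tangent vectors $\bt_i=J\bn_i$, $i=1,2$, can be
prescribed freely. At $p$,
\[
 \nabla\zeta=0,\qquad \nabla\Pf=\nabla(\bn_1\cdot J\bn_2)=A_2\bt_1-A_1\bt_2=:b .
\]
Moreover $\Pf\cdot J_N^{-1}$ is a quarter turn of the kernel and vanishes on its orthogonal
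complement. Since $\bn_i\cdot Jb=-\bt_i\cdot b$, we obtain, with a fixed sign,
\[
 \pm X=(\bt_2\cdot b)\,\bt_1-(\bt_1\cdot b)\,\bt_2 .
\]
Suppose that $X\cdot\bt=0$ for all $\bt_1,\bt_2$. The part that is linear in $\bt_1$ gives
\[
 (\bt_2\cdot A_1\bt_2)\,\bt=(\bt\cdot\bt_2)\,A_1\bt_2\qquad\text{for all }\bt_2 .
\]
The range of $A_1$ is then contained in $\R\bt$, a contradiction. We can thus fix $J$ with
$\Pf=0$ and $X\cdot\bt\neq0$. The derivative of $\Pf$ with respect to $J$ is not zero there.
Hence the nearby matrices with $\zeta\leq\eps/4$ have $\nu$-measure at least $c\sqrt\eps$. For
these matrices and for $|s|\leq c$, the integrand of $\bt\cdot\Sigma\bt$ is bounded below, also
at nearby $(p,\bt)$. It is nonnegative everywhere.
\end{proof}

\subsection{The midpoint integrator}

We now use either the short tuning, or the long tuning under the hypotheses of Theorem
\ref{thm:long}. In the latter case $JN_p\subset T_p$ for all $p$ and all $J$ in the support of
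$\nu$. Let $\ell=\tau/\eps=a\gamma$, which is the typical length of a step.

\begin{lem}\label{lem:step}
Fix $R\geq1$. Let $a$ be small enough, and then $\eps$ small enough. For $x\in\Omega_R$ and
$J$ in the support of $\nu$, the pair $(x,J)$ is admissible. The point $y=\Phi_J(x)$ has the
following properties, with constants independent of $a$.
\begin{enumerate}
\item $y-x=-\tau J\nabla U(x)+O(a\ell)=O(\ell)$, and $s$ varies by $O(a)$ on the segment
$[x,y]$.
\item $U(y)-U(x)=O(a\ell)$.
\item For each adapted pair, $\tau J\nabla U\cdot\nabla Q=O(\ell)$ and
\[
 Q(y)-Q(x)=-\tau(J\nabla U\cdot\nabla Q)(x)+O(a\ell).
\]
\item With the long tuning and $p=p(x)$ fixed,
$\ell^{-1}\Pi_T(p(y)-p)=-JS_ps+O(a)$ in $C^1$ as a function of $s$. In the uniform case this
holds in $C^1$ as a function of $(s,J)$.
\end{enumerate}
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $z$ be the midpoint and $\delta=y-x=-\tau J\nabla U(z)$, so that
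$\nabla U(z)\cdot\delta=0$. With the short tuning we have $\tau L\lesssim a$ and $\ell=a\eps$,
which gives admissibility and (1). A Taylor expansion at $z$ gives
$U(y)-U(x)=O(\eps^{-2}\ell^3)$, which is (2).

With the long tuning, $\ell^2=a^2\eps$, and we may assume $\eps\leq\ell\leq a^2$. We study
\eqref{eq:picard} in the coordinates $z=p+\ell\bt+\eps\bn$, where $(\bt,\bn)\in T_p\times N_p$
stays in a fixed ball. With $p'=p(z)$,
\begin{equation}\label{eq:coords}
\begin{gathered}
 p'=p+\ell\bt+O(\ell^2),\qquad s(z)=\bn+O(a^2),\\
 \eps\nabla U(z)=S_{p'}s(z)+O(\eps),\qquad \eps^2\hess U(z)=S_{p'}+O(\eps).
\end{gathered}
\end{equation}
The matrix $JS_{p'}$ vanishes on $T_{p'}$ and takes its values in $T_{p'}$, which makes an
angle $O(\ell)$ with $T_p$. In the splitting $T_p\oplus N_p$ it therefore has the form
\[
 JS_{p'}=\begin{pmatrix}O(\ell)&JS_p+O(\ell)\\O(\ell^2)&O(\ell)\end{pmatrix}.
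\]
The map that is iterated in \eqref{eq:picard} reads
\[
 \Psi(\bt,\bn)=\Big(-\tfrac12\Pi_TJ\,\eps\nabla U(z),\
 s-\tfrac{\ell}{2\eps}\Pi_NJ\,\eps\nabla U(z)\Big).
\]
The diagonal blocks of its derivative are $O(\ell^2/\eps)$. The lower left block is
$O(\ell^2\eps^{-2}(\ell^2+\eps))$, and the upper right block is $-\frac12JS_p+O(\ell)$.
Estimating the values in the same way, we find
\[
 \Psi(\bt,\bn)=(-\tfrac12JS_p\bn,\ s)+O(a^2)\qquad\text{in }C^1 .
\]
If $k=1$, this holds for all $J$ in the unit ball and the error is linear in $J$, so its
derivative in $J$ is also $O(a^2)$.

Let $A$ bound the norms of the $S_p$. For small $a$, the map $\Psi$ is $\frac34$-Lipschitz for
the norm $|\bt|+A|\bn|$, and it preserves each large enough fixed ball. So \eqref{eq:picard}
converges. By the implicit function theorem, $y$ has coordinates $(-JS_ps,s)+O(a^2)$ in $C^1$.
Together with \eqref{eq:coords} and $Dp(y)=\Pi_T+O(\ell)$, this gives (1) and (4).

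The same argument applies to $(y,-J)$. The point $z$ is a fixed point of the corresponding map,
and its coordinates relative to $p(y)$ are bounded. It is therefore the limit of the reverse
iteration, which proves admissibility.

Differentiating $W=0$ three times along a curve in $M$ shows that the cubic form $D^3W(p')$
vanishes on $T_{p'}$. By \eqref{eq:coords}, $\delta$ is within $O(\eps\ell)$ of $T_{p'}$ and
$z$ is within $O(\eps)$ of $p'$. Hence
\[
 U(y)-U(x)=\tfrac1{24}D^3U(z)[\delta,\delta,\delta]+O(\eps^{-2}\ell^5)
 =O(\ell^3/\eps)+O(a^4\ell),
\]
which is (2).

We prove (3) for both tunings. The function $J\nabla W\cdot\nabla(\eps Q)$ vanishes on $M$,
and so does its gradient, which equals $-S_pX$ there. Consequently
$B=J\nabla U\cdot\nabla(\eps Q)$ is bounded and Lipschitz in $(p,s)$ on $\Omega_{2R}$,
uniformly in $\eps$. We have $\tau J\nabla U\cdot\nabla Q=\ell B$. A Taylor expansion at $z$
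gives $Q(y)-Q(x)=-\ell B(z)+O(\ell^3/\eps)$, and $B(z)=B(x)+O(a)$ by (1).
\end{proof}

Long steps also smooth functions on $M$ at their own scale.

\begin{lem}\label{lem:smooth}
With the long tuning, for each bounded $\psi$ on $M$ there is $\psi_1\in H^1(M)$ with
$|\psi_1|\leq\sup|\psi|$ and
\[
 \norm{\psi-\psi_1}^2+\ell^2\norm{\nabla\psi_1}^2\lesssim
 \int_{\Omega_1}\big|\psi(p(\Phi_J(x)))-\psi(p(x))\big|^2d\omega .
\]
In the fixed case the integral can be restricted to either value of $J$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Fix $p$. In the fixed case, $s\mapsto-JS_ps$ is an isomorphism from $N_p$ to $T_p$. In the
uniform case, let $\bn$ be a unit normal. Fix $s$ with $\frac12\leq|s|\leq1$, and fix the
tangential block of $J$ with norm at most $\frac12$. Then $J\bn$ ranges freely over the ball of
radius $\frac12$ of $T_p$, and $J\bn\mapsto-JS_ps$ is an isomorphism.

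By Lemma \ref{lem:step}(4), $\ell^{-1}\Pi_T(p(y)-p)$ is in both cases a diffeomorphism of the
free variable, with bounded Jacobian, onto a set containing a fixed ball $B(0,c)$. So the image
of $ds\,\nu(dJ)$ under $p(y)$ dominates a constant times $\ell^{-m}dp'$ on $M\cap B(p,c\ell)$.
Take for $\psi_1$ a normalized smooth average of $\psi$ over this ball, and argue as at the
start of the proof of Lemma \ref{lem:micro}.
\end{proof}

\section{Convergence of GHMALA}\label{sec:upper}

The upper bounds of the three theorems follow from one inequality.

\begin{prop}\label{prop:main}
Consider case (F), (O) or (E) with the short tuning, or the setting of Theorem \ref{thm:long}.
For a bounded function $u(x,J)$, let
\[
 \cE=\norm u^2-\norm{\PP u}^2,\qquad\rho=\norm{(I-\PP)u}.
\]
There is a function $c_u$ of $J$ alone such that
\[
 \norm{u-c_u}^2\lesssim\frac{\cE}{\gamma\beta}+\frac{\rho^2}{\gamma^2\beta}
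 +O(\eps^\infty)\sup|u|^2 .
\]
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We write the proof in the uniform case, where $c_u$ is a constant. In the fixed case we treat
the two values of $J$ separately: $\psi$, $c_u$, $\Sigma$ and $G$ are built for one value,
and $G$ is set to zero at the other. Constants written $C_0$ do not depend on $a$.

\emph{Step 1: reduction to a function on $M$.}
Let $v=\KK u$. The quantity $\cE$ is the sum of $\norm u^2-\norm v^2$ and
$\norm v^2-\norm{\HH v}^2$, which are nonnegative. Also $\cD(v)\leq\cD(u)$ and
$\norm{u-v}^2\leq2\cD(u)$. By Lemma \ref{lem:spec},
\begin{equation}\label{eq:diss}
 \cD(u)+\cD(v)+\norm{u-v}^2+\big(\norm v^2-\norm{\HH v}^2\big)\lesssim\cE .
\end{equation}
Put $v^+(x,J)=v(\Phi_J(x),J)$, and let $\alpha$ be the acceptance probability of step (1). On
$\Omega_R$ we have $1-\alpha\lesssim\gamma$ by Lemma \ref{lem:step}(2), and
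\[
 (v^+-\HH v)^2=\frac{1-\alpha}{\alpha}\big(\HH(v^2)-(\HH v)^2\big).
\]
The last bracket is nonnegative and has integral $\norm v^2-\norm{\HH v}^2$. Since
$\HH v-v=(I-\KK)u-(I-\PP)u$, it follows that
\begin{equation}\label{eq:transport}
 \big\|v^+-v-(I-\KK)u+(I-\PP)u\big\|_{\Omega_R}^2\lesssim\gamma\cE .
\end{equation}

Set $\sigma^2=\cE/\gamma+\rho^2$. By \eqref{eq:split} and Lemma \ref{lem:micro} applied to
$\bar v$, there is $\psi$ with
$\norm{v-\psi\circ p}_\Omega+\eps\norm{\nabla\psi}\lesssim\sigma$. With the short tuning this
reads
\begin{equation}\label{eq:psi}
 \norm{v-\psi\circ p}_\Omega+\gamma\norm{\nabla\psi}\lesssim\sigma .
\end{equation}
With the long tuning, recall that $\Phi_J$ preserves $\omega$ and maps $\Omega_1$ into
$\Omega_2$. The integral in Lemma \ref{lem:smooth} is thus bounded by a constant times
$\norm{v-\psi\circ p}_\Omega^2+\norm{v^+-v}_{\Omega_1}^2$, which is $O(\sigma^2)$ by
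\eqref{eq:diss} and \eqref{eq:transport}. Replacing $\psi$ by $\psi_1$, we again have
\eqref{eq:psi}.

Let $c_u$ be the average of $\psi$ on $M$ and $\psi_0=\psi-c_u$. By \eqref{eq:diss},
\eqref{eq:psi} and $\pi(\Omega^c)=O(\eps^\infty)$, it is enough to prove
\begin{equation}\label{eq:goal}
 \norm{\psi_0}\lesssim\beta^{-1/2}(\sigma+\rho/\gamma).
\end{equation}

\emph{Step 2: the test function.}
Solve $-\Delta\varphi=\psi_0$ on $M$ and put $w=\Sigma^{-1}\nabla\varphi$. Elliptic regularity
and Lemma \ref{lem:sigma} give
\[
 \norm w_{H^1}\leq C_0\norm{\psi_0},\qquad\norm w_{H^2}\leq C_0\norm{\nabla\psi},\qquad
 \int_Mw\cdot\Sigma\nabla\psi\,dp=\norm{\psi_0}^2 .
\]
Define near $M$, and extend by zero,
\[
 G=w(p)\cdot\Xi,\qquad\Xi=Z'(U)\sum_j\chi(Q_j)X_j .
\]
The function $G$ is supported in $\cA_R$ for some $R$ independent of $a$. By Lemma
\ref{lem:step}, a step changes $s$ and $\zeta/\eps=Q_j-\kappa_j\cdot s$ by $O(a)$. So the maps
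$(x,J)\mapsto(\Phi_{\pm J}(x),J)$ send $\cA_R$ into $\cA_{2R}$, and $\cA_{2R}$ into
$\cA_{4R}$. The $Q_j$ are bounded on these sets.

Let $G^-(x,J)=G(\Phi_{-J}(x),J)$ on $\cA_{2R}$, and $G^-=0$ elsewhere. Since $\Phi_J$ preserves
$\omega$,
\begin{equation}\label{eq:I}
 \mathcal I:=\int G\,(v^+-v)\,d\omega=\int(G^--G)(v-c_u)\,d\omega .
\end{equation}
We bound the right side from below and the left side from above.

\emph{Step 3: the right side of \eqref{eq:I}.}
We use the pointwise Taylor inequality of \cite{BH}, read in charts. For $w\in H^2(M)$ there is
$w^*$ with $\norm{w^*}\leq C_0\norm w_{H^2}$ such that, for $p,p'$ outside a null set,
\[
 |w(p')-w(p)-\nabla w(p)\Pi_T(p'-p)|\leq|p'-p|^2\,(w^*(p)+w^*(p')).
\]
By Lemma \ref{lem:step} applied to $-J$, the increment of $\Xi$ from $x$ to $\Phi_{-J}(x)$ is
$\tau J\nabla U\cdot\nabla\Xi+O(a\ell)$, and its first term is $O(\ell)$. With
$p'=p(\Phi_{-J}(x))$, the product rule gives
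\[
 G^--G=\tau J\nabla U\cdot\nabla G+E,
\]
where both terms vanish outside $\cA_{2R}$ and
\begin{align*}
 |\tau J\nabla U\cdot\nabla G|&\leq C_0\ell\,(|w|+|\nabla w|)(p),\\
 |E|&\leq C_0a\ell\,(|w|+|\nabla w|)(p)+C_0\ell^2(w^*(p)+w^*(p')).
\end{align*}
We apply \eqref{eq:mass}, after a change of variables for the term $w^*(p')$, and then
\eqref{eq:psi}. By the Cauchy-Schwarz inequality,
\begin{align}
 \Big|\int(G^--G)(v-\psi\circ p)\,d\omega\Big|
 &\lesssim\ell\sqrt\beta\,(\norm{\psi_0}+\sigma)\sigma,\label{eq:e1}\\
 \Big|\int E\,(\psi_0\circ p)\,d\omega\Big|
 &\leq\ell\beta\,(C_0a\norm{\psi_0}+C\sigma)\norm{\psi_0}.\label{eq:e2}
\end{align}
In \eqref{eq:e2}, each of the two factors contributes $\sqrt\beta$.

It remains to compute the main term. Put $g=\sum_j(w\cdot X_j)\chi(Q_j)$, so that
$J\nabla U\cdot\nabla G=J\nabla[Z(U)]\cdot\nabla g$. As $J$ is skew-symmetric, an integration
by parts gives
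\[
 \int(\psi_0\circ p)\,J\nabla U\cdot\nabla G\,d\omega
 =\int Z(U)\,\nabla(\psi\circ p)\cdot J\nabla g\,d\omega .
\]
The last integrand is supported in $\cA_R$, after increasing $R$ if needed. There
$\nabla(\psi\circ p)=(I+O(\eps))\nabla\psi(p)$ and
\[
 \eps J\nabla g=\sum_j\chi'(Q_j)(w\cdot X_j)X_j+O\big(\eps(|w|+|\nabla w|)\big).
\]
Using $\tau=\ell\eps$, \eqref{eq:tube}, \eqref{eq:mass} and the definition of $\Sigma$, we get
\begin{equation}\label{eq:e3}
\begin{split}
 \tau\int(\psi_0\circ p)\,J\nabla U\cdot\nabla G\,d\omega
 &=\ell\beta\Big(\int_Mw\cdot\Sigma\nabla\psi\,dp
   +O(\eps\norm{\nabla\psi}\norm w_{H^1})\Big)\\
 &=\ell\beta\big(\norm{\psi_0}^2+O(\sigma\norm{\psi_0})\big).
\end{split}
\end{equation}
We now fix $a$ so that $C_0a\leq\frac12$ in \eqref{eq:e2}. Then \eqref{eq:e1}--\eqref{eq:e3}
yield
\begin{equation}\label{eq:below}
 \mathcal I\geq\tfrac12\ell\beta\norm{\psi_0}^2-C\ell\sqrt\beta\,(\norm{\psi_0}+\sigma)\sigma .
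\end{equation}

\emph{Step 4: the left side of \eqref{eq:I}.}
Let $\widetilde G=G\,d\omega/d\mu$, which is $Ge^U$ times a constant of order one. On its
support, $|\widetilde G|+\eps|\nabla\widetilde G|\lesssim|w|+|\nabla w|$. If $x$ or $y$ is in
$\Omega_R$, then
\[
 \Gamma(x,y)\lesssim\eps^{-k}h^{-d/2}e^{-|y-x|^2/(8h)} .
\]
The inequality $\int|f(x+z)-f(x)|^2dx\leq|z|^2\int|\nabla f|^2dx$ therefore gives
$\cD_0(\widetilde G)\lesssim h\int|\nabla\widetilde G|^2d\omega$. By \eqref{eq:mass},
\eqref{eq:split} and \eqref{eq:tuning},
\[
 \norm{\widetilde G}^2\lesssim\beta\norm{\psi_0}^2,\qquad
 \cD(\widetilde G)\lesssim\gamma\beta\norm{\psi_0}^2 .
\]
Pair \eqref{eq:transport} with $\widetilde G$, and use
$|\langle\widetilde G,(I-\KK)u\rangle|^2\leq\cD(\widetilde G)\cD(u)$. This gives
\[
 \mathcal I\lesssim\sqrt\beta\,\norm{\psi_0}\big(\rho+\sqrt{\gamma\cE}\big).
\]
Comparing with \eqref{eq:below}, and recalling that $\ell=a\gamma$, we obtain
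\[
 \norm{\psi_0}^2\lesssim\beta^{-1/2}(\norm{\psi_0}+\sigma)(\sigma+\rho/\gamma),
\]
which implies \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $\mathcal T=1/(\gamma\beta)$. With the short tuning this is $\eps^{-1}$ in cases (F) and
(O), and $\eps^{-3/2}$ in case (E). In Theorem \ref{thm:long} it is $\eps^{-1/2}$.

Let $f$ be a function of $x$ with $\pi(f)=0$ and $|f|\leq2$. Put $\lambda=n^{-1}\vee\eps^4$ and
$u=(1+\lambda-\PP)^{-1}f$. Then $|u|\leq2/\lambda\leq2\eps^{-4}$ and $\rho\leq4$. Moreover
\[
 B:=\langle u,f\rangle=\lambda\norm u^2+\langle u,(I-\PP)u\rangle\geq\lambda\norm u^2+\cE/2 .
\]
Since $f$ is orthogonal to the functions of $J$, Proposition \ref{prop:main} gives
$B\leq2\norm{u-c_u}\lesssim\sqrt{\mathcal TB}+\mathcal T$. Hence $B\lesssim\mathcal T$.
With $Y_i=(x_i,J_i)$,
\[
 \sum_{i<n}f(x_i)=\lambda\sum_{i<n}u(Y_i)+\sum_{i<n}\big(u(Y_{i+1})-\PP u(Y_i)\big)
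 +u(Y_0)-u(Y_n).
\]
The second sum on the right is a martingale with variance $n\cE$. The mean square of the time
average of $f$ is thus bounded by a constant times
\[
 \lambda^2\norm u^2+\cE/n+\norm u^2/n^2\lesssim\lambda B\lesssim\mathcal T/n+\eps .
\]

For MALA, apply Lemmas \ref{lem:spec} and \ref{lem:micro} with $\gamma=\Lambda^{-2}$, and the
Poincar\'e inequality on $M$. They give
$\norm{u-c_u}^2\lesssim\eps^{-2}\Lambda^2\cE+O(\eps^\infty)\sup|u|^2$ for functions of $x$.
The same argument then applies with $\mathcal T=\eps^{-2}\Lambda^2$.
\end{proof}

\section{Lower bounds on the cost}\label{sec:lower}

In this section the parameters are arbitrary in the standard range. We correct an observable
so that the Hamiltonian step barely changes it. Let $\mathcal J(F)$ be the mean absolute change
of $F$ during step (1), at equilibrium. The other steps are controlled by the forward and
backward martingales of Lyons and Zheng \cite{LZ}.

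\begin{lem}\label{lem:move}
For every bounded $F$, we have
$\E|F(Y_n)-F(Y_0)|\leq n\mathcal J(F)+C\sqrt{n\cD(F)}$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:move}]
Let $Y_i'$ be the state obtained from $Y_i$ by step (1). By Lemma \ref{lem:spec}, we can define
$F_1=(I+\KK)^{-1}F$. Then
\[
 F(Y_{i+1})-F(Y_i')=\big[F_1(Y_{i+1})-\KK F_1(Y_i')\big]-\big[F_1(Y_i')-\KK F_1(Y_{i+1})\big].
\]
The first brackets are martingale differences. The second ones are martingale differences in
reversed time, because $\KK$ is reversible. Each has variance
$\langle F,(I-\KK)(I+\KK)^{-1}F\rangle\lesssim\cD(F)$. Summing over $i$ and adding the changes
due to step (1) gives the result.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Let $\varphi$ be smooth and nonconstant on $M$, with $|\varphi|\leq1$. Let $f$ be a smooth,
compactly supported function that equals $\varphi\circ p$ near $M$, with $|f|\leq1$. Then
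$\pi(|f-\pi(f)|)$ is bounded below, and $\cD(f)\lesssim\eps^2$ by \eqref{eq:tube} and
$h\lesssim\eps^2$. We will find a bounded $F$ with
\begin{equation}\label{eq:corrector}
 \mathcal J(F)+\norm{F-f}^2\lesssim\eps^\theta,
\end{equation}
where $\theta\leq2$ is the announced exponent. This implies $\cD(F)\lesssim\eps^\theta$. By
Lemma \ref{lem:move},
\[
 \E\Big|\frac1n\sum_{i<n}f(x_i)-f(x_0)\Big|\lesssim n\eps^\theta+\sqrt{n\eps^\theta},
\]
and therefore $\err_n\geq c$ for $n\leq c\eps^{-\theta}$.

For $x=p+\eps s\in\Omega$, the increment $\delta=\Phi_J(x)-x$ satisfies
$|\delta|\leq2\tau|\nabla U(x)|\lesssim\eps\js$. Expanding $\nabla W$ at $p$ and using
$\tau\lesssim\eps^2$, we get
\begin{equation}\label{eq:delta}
 \delta=J\bn+O(\eps^2\js^2),\qquad\bn\in N_p,\quad|\bn|\lesssim\eps\js .
\end{equation}
So $F=f$ satisfies \eqref{eq:corrector} with $\theta=1$ for every $\nu$, and with $\theta=2$
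if $\tau=0$. This proves the lower bounds in Theorems \ref{thm:parity}(1) and
\ref{thm:fixed}(2), and in Proposition \ref{prop:mala}.

For Theorem \ref{thm:parity}(2), let $\vartheta:\R\to[0,1]$ be smooth, equal to $0$ below $1$
and to $1$ above $2$. Set
\[
 F=f+\mathbf 1_\Omega\,\kappa(p,J)\cdot(x-p),\qquad
 \kappa=-\vartheta(\Pf^2/\eps)\,J_N^{-1}\Pi_NJ\nabla\varphi .
\]
The field $\kappa$ is even in $J$, so a rejection does not change $F$. Let
$\eta=|\Pf|\vee\sqrt\eps$. Since $\Pf\cdot J_N^{-1}$ is a polynomial, the derivatives of
$\kappa$ of order $i\leq2$ along $M$ are $O(\eta^{-1-i})$. In particular $F$ is bounded, and
moves that start or end outside $\Omega$ contribute $O(\eps^\infty)$ to $\mathcal J(F)$.

Over distances $O(\eps\Lambda)$, the function $\eta$ varies by a factor at most two. Hence the
function $x'\mapsto f(x')+\kappa(p(x'),J)\cdot(x'-p(x'))$ has Hessian $O(\eta^{-2})$ on the ball
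$B(p,C\eps\js)$. Its gradient at $p$ is $\nabla\varphi+\kappa$. For an accepted move within
$\Omega$, \eqref{eq:delta} gives
\[
 |F(x+\delta,J)-F(x,J)|\lesssim\eps\js\,|\Pi_NJ(\nabla\varphi+\kappa)|+\eps^2\js^2\eta^{-2}.
\]
Now $\Pi_NJ(\nabla\varphi+\kappa)=(1-\vartheta)\Pi_NJ\nabla\varphi$ vanishes unless
$\eta^2\leq2\eps$. The first term is thus bounded by a constant times the second. So is
$|F-f|^2$. By Lemma \ref{lem:pf}, $\int\eta^{-2}d\nu\lesssim\eps^{-1/2}$ for every $p$. As $x$
and $J$ are independent under $\mu$, we obtain \eqref{eq:corrector} with $\theta=3/2$.

For Theorem \ref{thm:fixed}(1), take $\varphi$ supported in the open set where $J_N$ is
invertible, and $\kappa=-J_N^{-1}\Pi_NJ\nabla\varphi$. Then $\Pi_NJ(\nabla\varphi+\kappa)=0$,
and the same estimates hold with $\eta=1$. This gives $\theta=2$.
\end{proof}

\begin{rem}
These bounds do not come from the rejections or from the choice of integrator. The exact flow
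of \eqref{eq:flow} over a time $\tau\leq1/L$ preserves $\mu$ and satisfies \eqref{eq:delta},
so the proof applies to it as well.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{A sphere}
Let $M$ be the unit sphere of $\R^3\times\{0\}\subset\R^d$, so that $k=d-2$ and Assumption
\ref{as:curved} holds. In the uniform case, the optimal cost in the standard range is of order
$\eps^{-1}$ for $d=3,5,7,\dots$ and of order $\eps^{-3/2}$ for $d=4,6,8,\dots$ For $d=4$, the
Pfaffian of the normal block of $J_0$ is $\pm\,p\cdot J_0e_4$. It is not identically zero if
$J_0$ is invertible. So every fixed invertible matrix has cost at least $\eps^{-2}$ in that
range.

\subsection{One additional coordinate}
If $k$ is even, replace $U(x)$ by $U(x)+t^2/(2\eps^2)$ on $\R^{d+1}$. The law of $x$ is
unchanged, and the codimension becomes odd. By Theorem \ref{thm:parity}, every target
satisfying Assumption \ref{as:ridge} can therefore be sampled at cost $\eps^{-1}$. Adding one
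independent stiff coordinate saves at least a factor of order $\eps^{-1/2}$.

\subsection{Planar curves and unitary matrices}
A closed curve in the plane is Lagrangian for every $J_0\neq0$. Theorem \ref{thm:long} then
applies without redrawing the matrix. Dimension two, in which the experiments of \cite{Poncet}
were run, thus belongs to the most favourable case. The same theorem applies to the torus
$\{|z_1|=\dots=|z_m|=1\}$ of $\mathbb C^m$, and to the unitary group in the space of complex
matrices, when $J_0$ is multiplication by $i$.

\section*{Conclusion}

The gain of GHMALA on a ridge is governed by the normal block of its skew-symmetric matrix.
With a fixed matrix, one point where this block is invertible is enough to prevent any gain in
the exponent. With a random matrix, the exponent falls from $2$ to $1$ in odd codimension, and
to $3/2$ on curved ridges of even codimension. When the block vanishes, in the cases of Theorem
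\ref{thm:long}, longer steps bring it down to at most $1/2$.

Our lower bounds concern the standard range only, and we do not claim that the exponent $1/2$
is optimal. We have not determined the exponent in even codimension without Assumption
\ref{as:curved}, nor the dependence of the constants on the dimension.

\begin{thebibliography}{99}
\bibitem{ADW} P. Ali, W. Dong and X. Wang, \emph{Penalized nonreversible Langevin for
constrained sampling}, arXiv:2609.25381.
\bibitem{AGT} K. X. Au, M. M. Graham and A. H. Thiery, \emph{Manifold lifting: scaling Markov
chain Monte Carlo to the vanishing noise regime}, J. R. Stat. Soc. B \textbf{85} (2023).
\bibitem{BRTP} A. Beskos, G. Roberts, A. Thiery and N. Pillai, \emph{Asymptotic analysis of the
random walk Metropolis algorithm on ridged densities}, Ann. Appl. Probab. \textbf{28} (2018).
\bibitem{BKR} J. Bierkens, K. Kamatani and G. O. Roberts, \emph{Scaling of piecewise
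deterministic Monte Carlo for anisotropic targets}, arXiv:2305.00694.
\bibitem{BH} B. Bojarski and P. Haj\l asz, \emph{Pointwise inequalities for Sobolev functions
and some applications}, Studia Math. \textbf{106} (1993).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn-Minkowski and
Pr\'ekopa-Leindler theorems}, J. Funct. Anal. \textbf{22} (1976).
\bibitem{CLW} Y. Cao, J. Lu and L. Wang, \emph{On explicit $L^2$-convergence rate estimate for
underdamped Langevin dynamics}, Arch. Ration. Mech. Anal. \textbf{247} (2023).
\bibitem{Chatterjee} S. Chatterjee, \emph{Spectral gap of nonreversible Markov chains},
arXiv:2310.10876.
\bibitem{CLP} F. Chen, L. Lov\'asz and I. Pak, \emph{Lifting Markov chains to speed up mixing},
Proc. 31st ACM Symposium on Theory of Computing, 1999.
\bibitem{Dirac} P. A. M. Dirac, \emph{Generalized Hamiltonian dynamics}, Canad. J. Math.
\textbf{2} (1950).
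\bibitem{DMS} J. Dolbeault, C. Mouhot and C. Schmeiser, \emph{Hypocoercivity for linear kinetic
equations conserving mass}, Trans. Amer. Math. Soc. \textbf{367} (2015).
\bibitem{DLP} A. B. Duncan, T. Leli\`evre and G. A. Pavliotis, \emph{Variance reduction using
nonreversible Langevin samplers}, J. Stat. Phys. \textbf{163} (2016).
\bibitem{EL} A. Eberle and F. L\"orler, \emph{Relaxation times of non-reversible Markov
processes}, arXiv:2607.10801.
\bibitem{HHS} C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, \emph{Accelerating diffusions}, Ann.
Appl. Probab. \textbf{15} (2005).
\bibitem{LNP} T. Leli\`evre, F. Nier and G. A. Pavliotis, \emph{Optimal non-reversible linear
drift for the convergence to equilibrium of a diffusion}, J. Stat. Phys. \textbf{152} (2013).
\bibitem{LS} M. Ludkin and C. Sherlock, \emph{Hug and hop: a discrete-time, nonreversible
Markov chain Monte Carlo algorithm}, Biometrika \textbf{110} (2023).
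\bibitem{LZ} T. J. Lyons and W. A. Zheng, \emph{A crossing estimate for the canonical process
on a Dirichlet space and a tightness result}, Ast\'erisque \textbf{157--158} (1988).
\bibitem{MFCW} Y.-A. Ma, E. B. Fox, T. Chen and L. Wu, \emph{Irreversible samplers from jump
and continuous Markov processes}, Stat. Comput. \textbf{29} (2019).
\bibitem{Montgomery} R. Montgomery, \emph{Hearing the zero locus of a magnetic field}, Comm.
Math. Phys. \textbf{168} (1995).
\bibitem{Muller} J. E. M\"uller, \emph{Effect of a nonuniform magnetic field on a
two-dimensional electron gas in the ballistic regime}, Phys. Rev. Lett. \textbf{68} (1992).
\bibitem{Poncet} R. Poncet, \emph{Generalized and hybrid Metropolis-Hastings overdamped
Langevin algorithms}, arXiv:1701.05833.
\bibitem{RBS} L. Rey-Bellet and K. Spiliopoulos, \emph{Irreversible Langevin samplers and
variance reduction: a large deviations approach}, Nonlinearity \textbf{28} (2015).
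\bibitem{SZ} U. Sharma and W. Zhang, \emph{Non-reversible sampling schemes on submanifolds},
arXiv:2011.02835.
\bibitem{ZHG} E. Zappa, M. Holmes-Cerfon and J. Goodman, \emph{Monte Carlo on manifolds:
sampling densities and integrating functions}, Comm. Pure Appl. Math. \textbf{71} (2018).
\end{thebibliography}

\end{document}
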